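# Toroidal pockets and a cube-root law for slender axisymmetric peristaltic pumps

Claude

*Autonomous unpublished manuscript*

## Abstract

Walker and Shelley computed power-minimizing peristaltic waves in a planar channel, found bag-like shapes, and suggested that an optimal tube might contain a torus-like region. We study this question for axisymmetric tubes with inextensible meridians, allowing arbitrary folds of the wall at no cost. The volume $V$ per unit wavelength tends to zero, while the pumped fraction $Q/V\in(0,1)$ and the Reynolds number stay fixed. In this regime we prove that the least dissipation lies between $2.5\,Q^{1/3}$ and $9.93\,Q^{1/3}$. The upper bound comes from a straight tube carrying a rolling horn torus. Every profile that is the graph of a function dissipates at least $11.7\,Q^{1/3}$. More generally, every pump within 17% of the optimum holds a fixed fraction of its volume in toroidal pockets. Under the classical, purely radial wall motion the dissipation is at least $55\,Q^{1/3}$. The lower bounds use only incompressibility and the wall velocity.

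## 1. Introduction

Most peristaltic pumps, from the ureter to the intestine, are tubes. Their classical theory takes the wall to be a graph $r=h(z)$ and assumes small amplitude [1] or long wavelength [2]. Pumping efficiency is studied in [3,4], and the effect of longitudinal wall motion in [5].

Optimization over general wave shapes was introduced by Walker and Shelley [6], who minimized the input power of a planar channel numerically at fixed flux and area. At high flux their walls fold over and enclose a rotating bag of fluid. Bonnet, Liu and Veerapaneni [7] revised the normalization of the wall speed and gave a boundary integral method, later extended to particle transport [8]. These works are all two dimensional. In [6, Section 8.2] it is suggested that the axisymmetric counterpart of the bag, a torus-like region, could be optimal, though unfolded shapes are considered plausible too. We know of no result that decides between these alternatives, or that bounds the power from below over all tube shapes.

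In this paper we do both for slender tubes. The wall cannot be inextensible in every direction [6], so a wall law must be chosen. We keep the meridians inextensible and let the parallels stretch freely, which retains the boundary condition of [6,7]. Fix the Reynolds number and the ratio $\phi=Q/V\in(0,1)$ of flux to volume. For sufficiently small $V$ we prove the bounds of Table 1 on the dissipation $E$.

**Table 1.** Bounds for $Q=\phi V$ and small $V$.

| Axisymmetric pumps | Bound on $E/Q^{1/3}$ | Result |
|---|---|---|
| Straight tube with a rolling ring | $\le 9.93$ | Theorem 1 |
| All shapes | $\ge 2.5$ | Theorem 2 |
| Graphs, and shapes with small pocket volume | $\ge 11.7$ | Theorem 3 |
| Graphs with purely radial wall motion | $\ge 55$ | Theorem 4 |

By comparison, a fixed nonconstant profile made slender by radial scaling has dissipation bounded away from zero (Remark 1). The ring therefore beats such a wave by an unbounded factor, and no axisymmetric shape beats the ring by a factor of four.

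The construction adapts the rotating bag of [6]. Rolling tori are also familiar as swimmers, where the fluid is outside [9]. The lower bounds convert the dissipation into a wall integral by completing squares against exact derivatives, a device familiar from Modica and Mortola [10] and Jin and Kohn [11]. The difficulty here is that dissipation does not control rotation, so a curvature term of the wrong sign appears. We bound it using only the fact that the wall does not cross itself.

Section 2 states the problem and Section 3 constructs the ring pump. Section 4 derives the wall integrals, which are applied to all shapes in Section 5 and to shapes with little or no pocket volume in Section 6. We conclude in Section 7. Elementary inequalities are proved in Appendix A.

## 2. Fluid problem

### 2.1. Governing equations in wave frame

Lengths are scaled by the wavelength $L$ and velocities by the wave speed $c$. We use cylindrical coordinates with $z\in\mathbb R/\mathbb Z$, and the wave travels towards negative $z$.

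The meridian $\Gamma$ is a smooth simple closed curve of length $\ell$ that goes once around the half-cylinder $\{(z,r):r>0\}$, oriented towards positive $z$. Let $D$ be the region between $\Gamma$ and the axis, and let $\Omega$ be its solid of revolution. In $(z,r)$ components the unit tangent is $\tau=(\cos\theta,\sin\theta)$ and the outer normal is $\nu=(-\sin\theta,\cos\theta)$. The flow satisfies

$$\nabla\cdot\mathbf u=0\ \text{ in }\Omega,\qquad \mathbf u=U\tau\ \text{ on }\partial\Omega, \tag{1}$$

$$Re\,(\mathbf u\cdot\nabla)\mathbf u-\Delta\mathbf u+\nabla p=0\ \text{ in }\Omega, \tag{2}$$

with $\mathbf u$ and $p$ periodic and $Re\ge0$. The wall speed is $U=1$ in [6] and $U=\ell$ in [7]. Either convention may be fixed.

**Definition 1.** A *pump* is a pair $(\Omega,\mathbf u)$ with $\mathbf u$ smooth and satisfying (1) for some constant $U\ge1$. It is *free* if $U$ follows the chosen convention and (2) holds.

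### 2.2. Relevant quantities

The volume, wave-frame flux, pumped flux and dissipation are

$$V=|\Omega|,\qquad q=\int_\Omega\mathbf u\cdot\mathbf e_z,\qquad Q=V-q,\qquad E=\frac12\int_\Omega|\nabla\mathbf u+\nabla\mathbf u^\dagger|^2 .$$

The dimensional power is $c^2LE$ times the viscosity.

By Sard's theorem, almost every line $z=\text{const}$ meets $\Gamma$ transversally. It then cuts $D$ in a *core* $(0,h)$ and finitely many further intervals $(r_1,r_2)$, which we call *pocket intervals*. These sweep out toroidal regions, screened from the axis by folds of the wall. Their total volume is the *pocket volume*

$$P=\int_0^1\sum\pi(r_2^2-r_1^2)\,dz .$$

If $\Gamma$ is a graph over the axis, then $P=0$.

For an axisymmetric field $\mathbf u=v\,\mathbf e_r+w\,\mathbf e_z$, the stream function is given by $rw=\psi_r$ and $rv=-\psi_z$, with $\psi=0$ on the axis. The wall condition becomes $\psi=q/2\pi$ and $\partial_\nu\psi=Ur$ on $\Gamma$.

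### 2.3. The minimization problem

Fix $\phi\in(0,1)$ and $Re$. Let $E_*(V)$ be the infimum of $E$ over free pumps with volume $V$ and flux $Q=\phi V$. We study $E_*(V)$, and the pumps that nearly attain it, as $V\to0$.

## 3. The ring pump

### 3.1. Flow in a horn torus

The disc $z^2+(r-1)^2<1$ generates a horn torus of volume $2\pi^2$. Parametrize the disc by

$$z=t\sin\eta,\qquad r=t(1+\cos\eta),\qquad 0<t<1,\quad|\eta|<\pi ,$$

so that $t=(r^2+z^2)/2r$. Define

$$\psi_0=\frac{r^2(t^{n+1}-1)}{n+1},\qquad n=\frac{\sqrt{19}-3}{2}.$$

**Lemma 1.** *The field with stream function $\psi_0$ is bounded, has square-integrable gradient, and equals the unit tangent on $t=1$. Its dissipation in the horn torus is $4\pi^2n$.*

**Proof.** We have $(t_z,t_r)=(\sin\eta,\cos\eta)/(1+\cos\eta)$, and hence

$$v=-t^{n+1}\sin\eta,\qquad w=t^{n+1}\cos\eta+\frac{2(t^{n+1}-1)}{n+1}.$$

At $t=1$ this is the unit tangent in the direction of increasing $\eta$. Put $N=t^n/(1+\cos\eta)$. All entries of the gradient are $O(N)$, and

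$$w_z-v_r=N(\sin\eta+n\sin2\eta),\qquad v_z+w_r=N(\cos\eta+n\cos2\eta),\qquad v/r=-N\sin\eta .$$

The volume element is $2\pi t^2(1+\cos\eta)^2\,dt\,d\eta$, so the gradient is square integrable. By incompressibility the dissipation density is $(w_z-v_r)^2+(v_z+w_r)^2+3v^2/r^2$. Its integral is

$$2\pi\int_0^1\!\!\int_{-\pi}^{\pi}t^{2n+2}\big(1+n^2+2n\cos\eta+3\sin^2\eta\big)\,d\eta\,dt=4\pi^2\,\frac{n^2+5/2}{2n+3}=4\pi^2n,$$

because $n^2+3n=5/2$. □

### 3.2. Attaching the ring to a tube

**Lemma 2.** *For small $\rho$ and small $\varepsilon=a/\rho$ there is a pump $(\Omega,\mathbf u_0)$, with either convention for $U$, such that*

$$|\Omega|=\pi a^2+2\pi^2\rho^3+O(\varepsilon^{5/2}\rho^3),\qquad q=U\pi a^2,\qquad U=1+O(\rho),$$

$$E(\mathbf u_0)=\big(4\pi^2n+o(1)\big)\rho,\qquad\|\nabla\mathbf u_0\|_2^2=O(\rho),\qquad\|\mathbf u_0\|_\infty=O(1)$$

*as $\rho,\varepsilon\to0$. The domain depends smoothly on $(a,\rho)$ and is the tube $r<a$ outside $|z|\le\rho$.*

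**Proof.** We first use $\rho$ as the unit of length.

*The wall.* The circle $t=1$ meets $r=4\varepsilon$ at $z=\pm z_\varepsilon$, where $z_\varepsilon=(8\varepsilon-16\varepsilon^2)^{1/2}$. In the coordinates $Z=(z+z_\varepsilon)/\varepsilon$, $Y=r/\varepsilon$ it is locally a graph $Y=y_\varepsilon(Z)$, and $y_\varepsilon\to4$ smoothly on compact sets.

Fix a smooth simple hairpin curve in $\{Z\le1,\ 1\le Y\le4\}$ that coincides with the lines $Y=1$ and $Y=4$ for $Z\le0$. Fix a smooth function $\chi$ with $\chi=0$ on $(-\infty,2]$ and $\chi=1$ on $[3,\infty)$. Deform the part $Z\ge0$ of the hairpin by

$$Y\mapsto Y+\chi(Y)\,(y_\varepsilon(Z)-4).$$

Let $\Gamma$ follow the line $r=\varepsilon$ up to $z=-z_\varepsilon$, then the deformed hairpin, then the arc $r\ge4\varepsilon$ of the circle. It returns to the line through the mirror-image hairpin. This curve is smooth and simple. The region $D$ is the union of the strip $r<\varepsilon$, the disc, and a subset of the box

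$$\mathcal N=\{|z|\le2z_\varepsilon,\ r\le5\varepsilon\}.$$

The box contains the overlap of the strip and the disc, and it generates a volume $O(\varepsilon^{5/2})$.

*The field.* Put

$$\Psi=\big(1-\chi(r/\varepsilon)\big)\frac{r^2}{2}+\chi(r/\varepsilon)\Big(\frac{\varepsilon^2}{2}+\psi_0\Big).$$

Outside $\mathcal N$ this gives the uniform flow $\mathbf e_z$ in the strip and the flow of Lemma 1 in the disc. On $\mathcal N\cap\{r\ge2\varepsilon\}$ we have $t=O(1)$ and $\nabla^kt=O(t/r^k)$. Hence $\nabla^k\Psi=O(\varepsilon^{2-k})$ on $\mathcal N$ for each $k$.

The conditions $\Psi=\varepsilon^2/2$ and $\partial_\nu\Psi=r$ hold on $\Gamma$ except on the hairpins. Let $s$ be arc length and $d$ the signed distance along $\nu$. Add to $\Psi$ the function

$$\zeta(d/\varepsilon)\Big[(\varepsilon^2/2-\Psi)|_\Gamma(s)+d\,(r-\partial_\nu\Psi)|_\Gamma(s)\Big],$$

where $\zeta$ is a fixed cutoff of small support, equal to one near zero. This restores both conditions. The rescaled hairpins converge smoothly, so the correction has $k$th derivatives $O(\varepsilon^{2-k})$, and it is supported in $\mathcal N\cap\{r\ge\varepsilon/2\}$.

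The resulting velocity is $\mathbf e_z$ for $r<\varepsilon/2$. In the rest of $\mathcal N$ it is $O(1)$, with gradient $O(1/\varepsilon)$. The box therefore contributes $O(\varepsilon^{1/2})$ to the squared norm of the gradient. Finally, multiply lengths by $\rho$ and the velocity by $U$, and note that $\ell=1+O(\rho)$. □

### 3.3. Enforcing the equations and the constraints

**Theorem 1.** *Fix $\phi\in(0,1)$ and $Re\ge0$. For every sufficiently small $V$ there is a free pump with volume $V$, flux $Q=\phi V$, and*

$$E\le(c_1+o(1))\,Q^{1/3},\qquad c_1=(\sqrt{19}-3)(2\pi^2)^{2/3}=9.925\ldots$$

**Proof.** Write $V_0$ for the prescribed volume. In Lemma 2 take $\pi a^2=x_1V_0$ and $2\pi^2\rho^3=x_2V_0$, where $(x_1,x_2)$ ranges over a small closed disc centered at $(1-\phi,\phi)$. Then $\rho,\varepsilon\to0$ uniformly as $V_0\to0$.

Seek $\mathbf u=\mathbf u_0+\xi$, with $\xi$ in the space of periodic divergence-free fields in $H^1_0(\Omega)$. Testing (2) against this whole space corresponds to a periodic pressure. Extension by zero to the tube $r<1$ gives, with uniform constants,

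$$\|\xi\|_4=O(\|\nabla\xi\|_2),\qquad\|\xi\|_2=O(V_0^{1/4}\|\nabla\xi\|_2).$$

Let $E(\cdot,\cdot)$ be the bilinear form of $E$, so that $E(\xi,\xi)=\|\nabla\xi\|_2^2$. For any weak solution, testing with $\xi$ gives

$$|E(\mathbf u,\xi)|=Re\,\Big|\int_\Omega[((\mathbf u_0+\xi)\cdot\nabla)\mathbf u_0]\cdot\xi\Big|\le o(1)\big(\rho+\|\nabla\xi\|_2^2\big).$$

Since $E(\mathbf u_0)=E(\mathbf u)-2E(\mathbf u,\xi)+\|\nabla\xi\|_2^2$, we obtain

$$E(\mathbf u)+\tfrac12\|\nabla\xi\|_2^2\le(4\pi^2n+o(1))\rho. \tag{3}$$

This bound is uniform over Reynolds numbers in $[0,Re]$. The Leray–Schauder theorem therefore gives a solution, which is smooth by elliptic regularity.

By (3), every solution has $\|\nabla\mathbf u\|_2=O(\rho^{1/2})$. Thus $Re\,|\int[(\xi'\cdot\nabla)\mathbf u]\cdot\xi'|\le\frac12\|\nabla\xi'\|_2^2$ for every test field $\xi'$. Consequently the solution is unique and the linearized problem is coercive. After a Piola transformation to a fixed domain, the implicit function theorem shows that the solution depends continuously on $(x_1,x_2)$.

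The flux of $\xi$ is the same through every cross-section. Averaging over the straight part of the tube and using the Poincaré inequality in a disc shows that it is $O(a^2\|\nabla\xi\|_2)=o(V_0)$. Hence the continuous map $(x_1,x_2)\mapsto(q,Q)/V_0$ converges uniformly to the identity.

By Brouwer's theorem this map takes the value $(1-\phi,\phi)$, at a point with $x_2=\phi+o(1)$. There the volume is $q+Q=V_0$, and $\rho=(1+o(1))(Q/2\pi^2)^{1/3}$. The assertion follows from (3). □

## 4. Bounding the dissipation by wall integrals

Averaging $\mathbf u$ over rotations about the axis and reflections in meridional planes preserves the wall velocity, incompressibility and $Q$. By convexity it does not increase $E$. For lower bounds we may therefore take $\mathbf u$ axisymmetric and without swirl.

From now on $(v,w)$ are the components of $\mathbf u/U$, whose flux is $\tilde q=q/U$. Integrals over $D$ are taken with respect to $dr\,dz$. Set $T=v_r^2+w_z^2+v^2/r^2$ and

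$$F=\int_Dr\,[2T+(v_z+w_r)^2],\qquad G=\int_Dr\,[T+v_z^2+w_r^2].$$

Then $E=2\pi U^2F\ge2\pi F$. On $\Gamma$ we write

$$C=\cos\theta,\qquad S=|\sin\theta|,\qquad\vartheta=\arccos C\in[0,\pi],\qquad C_+=\max(C,0).$$

### 4.1. The curvature term

For a divergence-free field tangent to the wall,

$$\int_\Omega\partial_iu_j\,\partial_ju_i=\int_{\partial\Omega}[(\mathbf u\cdot\nabla)\mathbf u]\cdot\nu .$$

Since $d\tau=\nu\,d\theta$, this says that

$$F-G=\int_\Gamma r\,(v^2+w^2)\,d\theta. \tag{4}$$

For a pump, therefore, $G=F+K$ with $K=-\int_\Gamma r\,d\theta$. The next lemma holds however much the wall spirals.

**Lemma 3.** $K\le\int_\Gamma\vartheta S\,ds$.

**Proof.** Write $K=\int_0^\infty K_t\,dt$, where $K_t=-\int_{\Gamma\cap\{r>t\}}d\theta$. For $t<\min_\Gamma r$, the Gauss–Bonnet theorem on $D$ gives $K_t=0$.

Let $t$ be a regular value of $r$ on $\Gamma$, attained at $2N>0$ points. The boundary of $D_t=D\cap\{r>t\}$ contains $N$ segments of the line $r=t$, and every component of $D_t$ borders at least one of them. Each component has Euler characteristic at most one. At each of the $2N$ corners the interior angle is $\vartheta$. Gauss–Bonnet gives

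$$K_t+\sum(\pi-\vartheta)\le2\pi N,$$

that is, $K_t\le\sum\vartheta$. Integrate in $t$, using $|dr|=S\,ds$. □

### 4.2. Completing squares

**Lemma 4.** *Let $j\ge1$, $k\in\mathbb R$ and $A=2j-(j-k)^2/(2j)$. Let $\alpha,\beta,\mu$ be nonnegative step functions of $r$, with $\mu=0$ near $r=0$, such that*

$$(\alpha y+\beta)^2\le Ay^2+\mu\quad\text{for all }y\ge0. \tag{5}$$

*Put $M(r)=\int_0^r\mu(t)\,dt/t$. Then every pump satisfies*

$$\frac{j+1}{2}F\ge\int_\Gamma\big[\alpha S^3+2\beta S^2+kS^2C-\vartheta S-MC\big]ds+\int_Dr\,w_r^2 .$$

**Proof.** Since $F\ge2\int_DrT$,

$$\frac{j+1}{2}F+K=G+\frac{j-1}{2}F\ge\int_Dr\,(jT+v_z^2+w_r^2).$$

Put $X=rv_r$. Incompressibility gives $rT=2(X^2+Xv+v^2)/r$, so

$$jrT-k(v^2)_r=\frac{2jX^2+2(j-k)Xv+2jv^2}{r}\ge\frac{Av^2}{r}. \tag{6}$$

By (5),

$$rv_z^2+\frac{Av^2+\mu}{r}\ge-2(\alpha|v|+\beta)v_z=-\partial_z(\alpha v|v|+2\beta v).$$

Integrate these inequalities over $D$. We have $v=\sin\theta$ on $\Gamma$ and $v=0$ on the axis, so

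$$\int_D(v^2)_r=\int_\Gamma S^2C\,ds,\qquad-\int_D\partial_z(\alpha v|v|+2\beta v)=\int_\Gamma(\alpha S^3+2\beta S^2)\,ds .$$

Also $\int_D\mu/r=\int_\Gamma MC\,ds$. Lemma 3 completes the proof. □

### 4.3. Radial slices

The remaining integral in Lemma 4 is the cost of Poiseuille flow in each slice. Put $m=\tilde q/(\pi r^2)$ on $\Gamma$.

**Lemma 5.** *On a core, $\int_0^hrw_r^2\,dr\ge4(C-m)^2$, with $C$ and $m$ evaluated at $r=h$. On a pocket interval, where $C$ has end values $C_1<0<C_2$,*

$$\int_{r_1}^{r_2}rw_r^2\,dr\ge\max\Big\{4C_2^2,\ \frac{C_1^2+C_2^2}{\log(r_2/r_1)}\Big\}.$$

**Proof.** On the core, integration by parts gives $\int_0^hr^2w_r\,dr=h^2(C-m)$. Apply the Cauchy–Schwarz inequality.

The stream function has the same value at both ends of a pocket interval, so $\int_{r_1}^{r_2}rw\,dr=0$. Therefore

$$\int_{r_1}^{r_2}(r^2-r_1^2)w_r\,dr=(r_2^2-r_1^2)C_2 .$$

Moreover,

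$$\int_{r_1}^{r_2}\frac{(r^2-r_1^2)^2}{r}\,dr\le\int_{r_1}^{r_2}(r^2-r_1^2)\,r\,dr=\frac{(r_2^2-r_1^2)^2}{4}.$$

Cauchy–Schwarz gives the first bound. The second follows in the same way from $\int w_r\,dr=C_2-C_1$. □

Let $\Gamma_c$ be the set of outer ends of cores, and let $\Gamma_p=\Gamma\setminus\Gamma_c$. Up to a set of zero length, $\Gamma_p$ consists of ends of pocket intervals and points where $C=0$. Since $|dz|=|C|\,ds$,

$$\int_{\Gamma_c}C\,ds=1,\qquad\int_{\Gamma_p}C\,ds=0, \tag{7}$$

$$\int_Drw_r^2\ge4\int_{\Gamma_c}(C-m)^2C\,ds+4\int_{\Gamma_p}C_+^3\,ds. \tag{8}$$

### 4.4. Choice of parameters

We use the three parameter sets of Table 2. Condition (5) is immediate for the first two. For the third it follows from $(16/7)^2<4\,(0.4)(15/4-16/49)$.

**Table 2.** Parameters for Lemma 4.

| $(j,k)$ | $A$ | $(\alpha,\beta,\mu)$ | Wall integrand, without $-MC$ |
|---|---|---|---|
| $(5,2)$ | $9.1$ | $(3,0,0)$ | $g_1=3S^3+2S^2C-\vartheta S$ |
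| $(2,3)$ | $3.75$ | $(1.93,0,0)$ | $g_2=1.93S^3+3S^2C-\vartheta S$ |
| $(2,3)$ | $3.75$ | $(4/7,2,4.4)$ | $g_3=\frac47S^3+4S^2+3S^2C-\vartheta S$ |

The following inequalities in the single variable $\vartheta$ are proved in Appendix A.

**Lemma 6.** *For $0\le\vartheta\le\pi$:*

(a) $g_1+4C_+^3\ge0.6+2.8\,C$.

(b) $g_2+4C_+^3\ge3.5\,C$.

*For $0\le\vartheta\le\pi/2$:*

(c) $g_1\ge1-C$.

(d) $g_2\ge0$ *and* $g_2+4C^3\ge0.35\,S+0.65\,C$.

(e) $g_3+4C^3\ge fS+(4-f^2/6)\,C$ *for every* $f\in[0,3]$.

## 5. A lower bound for all shapes

### 5.1. Preliminary estimates

Apply Lemma 4 with the first row of Table 2. By (7), (8) and Lemma 6(a), every pump satisfies

$$3F\ge0.6\,|\Gamma_p|+\int_{\Gamma_c}\big[g_1+4(C-m)^2C\big]ds. \tag{9}$$

Using Lemma 6(c) and $(1-m)^2\le2(C-m)^2+2(1-C)^2$, we deduce

$$|\Gamma_p|+\int_{\Gamma_c}(1-C)\,ds\le5F,\qquad\int_{\Gamma_c}(1-m)^2C\,ds\le6F. \tag{10}$$

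These bounds force an efficient pump to carry its load in a short portion of the wavelength. To make this precise, set

$$\lambda=V^{1/3},\qquad\delta=V^{2/5},\qquad R=\max_\Gamma r,\qquad x=r/R .$$

Split $\Gamma_c$ into a narrow part $\Gamma_n$, where $r\le\delta$, and a wide part $\Gamma_w$, where $r>\delta$. Let $\Gamma_*=\Gamma_w\cup\Gamma_p$.

**Lemma 7.** *Consider a sequence of pumps with $V\to0$, $Q=\phi V$ and $F=O(\lambda)$. Then $m\to0$ uniformly on $\Gamma_w$, $|\Gamma_*|=O(\lambda)$, and $\lambda=O(R)$. Moreover, let $\gamma>0$, and let $f\ge0$ be a bounded measurable function on $[0,1]$ with integral $\bar f>0$. Then*

$$\int_{\Gamma_*}\big[f(x)S+\gamma x^2C\big]ds\ge(3-o(1))\Big(\frac{\gamma\bar f^{\,2}Q}{\pi}\Big)^{1/3}. \tag{11}$$

**Proof.** We have $0<\tilde q\le V-Q$, so $m\le V/(\pi\delta^2)\to0$ on $\Gamma_w$. The second bound in (10) gives $\int_{\Gamma_w}C\,ds=O(\lambda)$. The first then gives $|\Gamma_*|=O(\lambda)$.

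The volume is $V=\pi\int_\Gamma r^2C\,ds$. Fix $\epsilon\in(0,1)$. The part of $\Gamma_n$ where $m\ge1-\epsilon$ contributes at most $\tilde q/(1-\epsilon)$ to this integral. By (10), the rest of $\Gamma_n$ contributes $O(\delta^2\lambda/\epsilon^2)=o(V)$. As $\epsilon$ is arbitrary,

$$B:=\pi\int_{\Gamma_*}r^2C\,ds\ge Q-o(V). \tag{12}$$

Since $B\le\pi R^2|\Gamma_*|$, we get $\lambda=O(R)$, and so $\delta/R\to0$.

Finally, $\min_\Gamma r\le(V/\pi)^{1/2}<\delta$. Hence $\Gamma_*$ meets every level $r\in(\delta,R)$ at least twice. The left side of (11) is therefore at least

$$2R(\bar f-o(1))+\frac{\gamma B}{\pi R^2}.$$

The arithmetic–geometric mean inequality gives (11). □

### 5.2. The cube-root law

**Theorem 2.** *Every pump satisfies $E\ge\frac{2\pi}{5}(\ell-1)$. For fixed $\phi\in(0,1)$ and all sufficiently small $V$, every pump with $Q=\phi V$ satisfies*

$$E\ge2.5\,Q^{1/3}.$$

**Proof.** By (7), the left side of the first inequality in (10) equals $\ell-1$. This proves the first assertion.

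Suppose the second fails along a sequence with $V\to0$. Then Lemma 7 applies. In (9), discard the nonnegative contribution of $\Gamma_n$. On $\Gamma_w$ use $m\to0$ and Lemma 6(a). Since $\int_{\Gamma_*}C\,ds=\int_{\Gamma_w}C\,ds\ge0$, this gives

$$3F\ge0.6\int_{\Gamma_*}\big(1+\tfrac12C\big)ds-o(\lambda).$$

Let $b=(3x^2-1)/2$. As $|b|\le1$, we have $1\ge(1-b^2)S+bC$, that is,

$$1+\tfrac12C\ge(1-b^2)S+\tfrac32x^2C .$$

Apply (11) with $f=1-b^2$, $\bar f=4/5$ and $\gamma=3/2$. We obtain

$$\liminf\frac{E}{Q^{1/3}}\ge\frac{6\pi}{5}\Big(\frac{24}{25\pi}\Big)^{1/3}>2.53,$$

a contradiction. □

**Remark 1.** Suppose the wall is $r=\sqrt V\,H(z)$, with $H$ fixed and nonconstant. Then $m$ is a constant multiple of $H^{-2}$. By (10),

$$6F\ge\min_{t\in\mathbb R}\int_0^1(1-tH^{-2})^2\,dz>0,$$

independently of $V$.

## 6. Pumps with little or no pocket volume

### 6.1. Inextensible meridians

**Theorem 3.** *For each $\phi\in(0,1)$ there are $\kappa,V_1>0$ such that every pump with $V<V_1$, $Q=\phi V$ and $P\le\kappa V$ satisfies*

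$$E\ge11.7\,Q^{1/3}.$$

**Proof.** Otherwise there is a sequence of pumps with $V\to0$, $P=o(V)$ and $E<11.7\,Q^{1/3}$. Lemma 7 applies to it.

*Step 1: the weights.* Use Lemma 4 with the second row of Table 2 for $x<0.6$ and the third row for $x\ge0.6$. Let $g$ denote $g_2$ or $g_3$ accordingly. Then $M=4.4\max\{\log(5x/3),0\}$. Define

$$b(x)=M+\tfrac74x^2,\qquad f(x)=\begin{cases}0.35,&x<0.6,\\ \min\{3,\sqrt{45(1-x)}\},&x\ge0.6.\end{cases}$$

Thus $\bar f=0.21+0.6+0.4=1.21$.

For $x<0.6$ we have $b\le0.63$. On $[0.6,1]$ we have $b'=4.4/x+3.5x\ge7.9$ and $b(1)<4$. Hence $b\le4-7.9(1-x)\le4-f^2/6$ there.

Fix $\sigma\in(0,1/2)$. Let $f_\sigma=f$ for $x\ge\sigma$ and $f_\sigma=0$ otherwise, and put

$$e=g-f_\sigma S-bC .$$

By Lemma 6(d,e),

$$e+4C^3\ge0\quad\text{where }C\ge0. \tag{13}$$

In particular $e\ge0$ at $\vartheta=\pi/2$. Since $e$ is Lipschitz in $\vartheta$, uniformly in $x$ and $\sigma$, there is an absolute constant $\Lambda$ such that

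$$e\ge-\Lambda|C|\quad\text{where }C\le0. \tag{14}$$

For small $V$ we have $M=0$ and $g=g_2\ge0$ on $\Gamma_n$. Lemma 4 therefore gives

$$\tfrac32F\ge\int_{\Gamma_*}\big[f_\sigma S+\tfrac74x^2C\big]ds+I,\qquad I=\int_{\Gamma_*}e\,ds+\int_Drw_r^2 . \tag{15}$$

*Step 2: the remainder.* We estimate $I$ by assigning the integral over each radial interval to its ends, as in (8). By (13), the set $C=0$ contributes a nonnegative amount, and $\Gamma_w$ contributes at least $-o(\lambda)$. We divide the pocket intervals into three classes.

(i) *Intervals with $r_2<\sigma R$.* At both ends $f_\sigma=0$ and $0\le b\le2\sigma^2$. By Lemma 6(b),

$$e+4C_+^3\ge3.5\,C-2\sigma^2 .$$

The integral of $C\,ds$ over the ends of these intervals is zero. They contribute at least $-2\sigma^2|\Gamma_*|$.

(ii) *Other intervals with $\log(r_2/r_1)\le\sigma^2$.* The second pocket bound of Lemma 5 supplies $\sigma^{-2}|C|^3\,ds$ at both ends. At outer ends (13) applies, since $\sigma^{-2}\ge4$. At inner ends (14) gives

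$$e+\sigma^{-2}|C|^3\ge-\Lambda^{3/2}\sigma .$$

These intervals contribute at least $-\Lambda^{3/2}\sigma|\Gamma_*|$.

(iii) *The remaining intervals.* Outer ends are handled by the first pocket bound of Lemma 5 and (13). Each interval generates an annulus of area at least $\pi\sigma^2R^2(1-\exp(-2\sigma^2))$. For fixed $\sigma$, the integral of $|C|\,ds$ over the inner ends is therefore $O(P/R^2)=o(\lambda)$. By (14) they contribute at least $-o(\lambda)$.

*Step 3: the limit.* We have shown that $I\ge-(2\sigma^2+\Lambda^{3/2}\sigma)|\Gamma_*|-o(\lambda)$. Insert this and (11) into (15). Letting $V\to0$ and then $\sigma\to0$ gives

$$\liminf\frac{E}{Q^{1/3}}\ge4\pi\Big(\frac{1.75\cdot1.21^2}{\pi}\Big)^{1/3}>11.73,$$

a contradiction. □

Since $1.17\cdot9.93<11.7$, Theorems 1–3 combine as follows.

**Corollary 1.** *Fix $\phi\in(0,1)$, $Re\ge0$ and either convention for $U$. For all sufficiently small $V$,*

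$$2.5\,Q^{1/3}\le E_*(V)\le9.93\,Q^{1/3}.$$

*Every free pump with volume $V$, flux $Q=\phi V$ and $E\le1.17\,E_*(V)$ has pocket volume $P>\kappa V$, where $\kappa>0$ depends only on $\phi$. In particular, its wall is not a graph over the axis.*

### 6.2. Purely radial wall motion

In the classical model [2] the wall is a graph $r=h(z)$ whose material points move radially in the lab frame. The wall condition in (1) is replaced by

$$\mathbf u=\mathbf e_z+h'\mathbf e_r . \tag{16}$$

**Theorem 4.** *Fix $\phi\in(0,1)$. For all sufficiently small $V$, every smooth divergence-free field satisfying (16) with $Q=\phi V$ has $E\ge55\,Q^{1/3}$.*

**Proof.** Use the notation of Section 4 with $U=1$. Identity (4) gives $F-G=\int hh''\,dz=-\int h'^2\,dz$. Inequality (6) with $(j,k)=(1,3)$ gives $\int_DrT\ge3\int h'^2\,dz$. The core estimate of Lemma 5 holds with $C$ replaced by $1$. Hence

$$F\ge\int_0^1\big[2h'^2+4(1-m)^2\big]dz. \tag{17}$$

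Suppose the assertion fails along a sequence with $V\to0$. Let $Z$ be the measure of $\{h>\delta\}$. As in Lemma 7, (17) implies $Z=O(\lambda)$ and $\pi\int_{\{h>\delta\}}h^2\,dz\ge Q-o(V)$. Since $\delta^2Z=o(V)$, it follows that

$$\pi\int_0^1(h-\delta)_+^2\,dz\ge Q-o(V).$$

We have $\min h<\delta$, so the Poincaré inequality on the components of $\{h>\delta\}$ gives $\int h'^2\,dz\ge\pi(Q-o(V))/Z^2$. Therefore

$$F\ge(1-o(1))\Big(\frac{2\pi Q}{Z^2}+4Z\Big)\ge(6-o(1))(\pi Q)^{1/3}.$$

As $12\pi^{4/3}>55.2$, this is a contradiction. □

## 7. Conclusion

For slender axisymmetric tubes with inextensible meridians, at fixed pumped fraction and Reynolds number, the least power is of order $Q^{1/3}$. It cannot be approached without toroidal pockets. This establishes, in this regime, the torus-like geometry suggested in [6]. That suggestion was made for large volume per wavelength. Our volume is large compared with the cube of the tube radius but small compared with the cube of the wavelength, and we make no claim about wide tubes.

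The lower bounds never use the momentum equation. They hold uniformly in the Reynolds number and for any imposed pressure drop.

We have not determined the sharp constant, shown that the circular ring is optimal, or proved that the infimum is attained. As in [6], wall deformation is not penalized. The ring stretches the parallels by a factor of order $V^{-1/6}$, so an elastic penalty or an area-preserving wall could change the scaling.

## Appendix A. Proof of Lemma 6

Write $y=|C|$. The binomial series give

$$S\le1-\frac{y^2}{2}-\frac{y^4}{8}-\frac{y^6}{16},\qquad S^3\ge1-\frac{3y^2}{2}+\frac{3y^4}{8}+\frac{y^6}{16}. \tag{18}$$

For $C\ge0$,

$$\vartheta S\le\frac{(1-y)(5+y)}{3},\qquad\vartheta S\le S^2+\Big(\frac\pi2-1\Big)S^4 . \tag{19}$$

The first bound holds because $(4\tan(\vartheta/2)+\sin\vartheta)/3$ vanishes at zero and has derivative at least one. The second holds because the series of $\arcsin S$ has nonnegative coefficients.

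For $C\le0$,

$$\vartheta S=\frac\pi2S+S\arcsin y\le\frac\pi2S+y-\frac{y^3}{3}, \tag{20}$$

because the derivative of $S\arcsin y$ with respect to $y$ is at most $1-y^2$.

We also need the polynomials in Table 3 to be positive for $y\ge0$. In each, bound every power $i\ge3$ from below by the tangent-line inequality

$$y^i\ge(i-1)y_0^{\,i-2}y^2-(i-2)y_0^{\,i-1}y .$$

After rounding coefficients down, this gives the listed quadratic, which has negative discriminant.

**Table 3.** Polynomial minorants.

| Row | Polynomial | $y_0$ | Quadratic minorant |
|---|---|---|---|
| 1 | $0.733+0.533y-4.167y^2+2y^3+1.125y^4+0.187y^6$ | $0.75$ | $0.733-1.719y+1.027y^2$ |
| 2 | $0.829-0.2y-3.715y^2+2.333y^3+1.321y^4+0.285y^6$ | $0.7$ | $0.829-2.441y+1.835y^2$ |
| 3 | $0.263+0.833y-2.562y^2+y^3+0.723y^4$ | $0.75$ | $0.263-0.340y+0.158y^2$ |
| 4 | $0.359-0.5y-2.110y^2+3.333y^3+0.92y^4$ | $0.5$ | $0.359-1.564y+1.913y^2$ |
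| 5 | $0.5-1.5y+y^2+0.375y^3$ | $0.5$ | $0.5-1.594y+1.375y^2$ |

*Parts (a) and (b).* Subtract the right side from the left and substitute $S^2=1-y^2$. Apply (18), together with the first bound in (19) when $C\ge0$ and with (20) when $C\le0$. For (a), the difference is at least row 1 when $C\ge0$ and at least row 2 when $C\le0$. For (b), it is at least rows 3 and 4, respectively.

*Part (c).* Use $S\ge1-C$ and $\vartheta S\le2(1-C)$ to get

$$g_1\ge(1-C)\big[(1+C)(3-C)-2\big]\ge1-C .$$

*Part (d).* Use $S+C\ge1$ and $\vartheta S\le\frac\pi2S^2$ to get $g_2\ge S^2(0.35+C)\ge0$. Then

$$g_2+4C^3\ge0.35(1-C^2)+C\ge0.35\,S+0.65\,C .$$

*Part (e).* Since $\pi/2-1<4/7$, the second bound in (19) gives

$$g_3+4C^3\ge3S^2(1+C)+4C^3=4-(1-C)^3 .$$

Suppose first that $S\le C$. The maximum of $fS+(4-f^2/6)C$ over real $f$ is $4C+3S^2/(2C)$. This is at most $4-(1-C)^3$, because

$$\frac{3(1+C)}{2C}+(1-C)^2<4\quad\text{for }2^{-1/2}\le C\le1 .$$

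If $S>C$, the maximum over $[0,3]$ occurs at $f=3$. By (18), $4-(1-C)^3-3S-\frac52C$ is at least $y$ times row 5, and so is nonnegative. □
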